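\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}

\title{Data-driven derating and optimal confidence regions for parameter fits with unknown correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fits that combine several normally distributed results often have to be done without knowing how those results are correlated.
The coverage can be protected by inflating the parameter covariance with a constant derating factor.
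Such a factor has to be sized for the worst case, and for $N$ blocks of data it can be as large as $N$.
This paper shows that the factor can instead be computed from the residuals of the fit, with guaranteed coverage for every linear model and every correlation.
With $k$ parameters, its expected value is $1+O(\sqrt{N/k})$ when the blocks happen to be uncorrelated.
For arbitrary correlations, it exceeds the inflation one would apply if they were known by $O(N/\sqrt{k})$.
No method can improve either order.
The paper then determines, for every model, block structure and choice of parameters of interest, how small a conservative confidence region can be on uncorrelated data, up to a factor that depends only on the confidence level.
The optimum is reached by a weighted fit whose weights solve a semidefinite program.
A corresponding result holds for any compact convex set of possible covariances.
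\end{abstract}

\maketitle

\section{Introduction}

Model parameters are routinely fitted to collections of published results, each of which comes with its own covariance matrix.
The correlations between the results are rarely known.
Setting them to zero can lead to confidence regions that miss the true parameters much more often than claimed.

Koch~\cite{Koch2021,Koch2025} developed methods that protect against this.
For parameter fits, the method of \cite{Koch2025} keeps the ordinary least-squares estimate and multiplies its covariance by a constant derating factor (see \cite{Meyer2026} for an application).
The smallest safe constant, $\alpha_{\max}$, is a maximum over all covariances that agree with the known blocks.
It is estimated there with an algorithm that is not guaranteed to reach it.
The number of blocks $N$ is always a safe choice~\cite{KochPrior}.
Covariance intersection~\cite{Julier1997} and worst-case standard errors~\cite{Cocci2021,Cha2026} follow the same worst-case logic, and can also adjust the weights of the fit or use additional constraints.
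In all of these methods, the size of the region does not depend on the residuals.
So the price of the worst case is paid even when the data are uncorrelated, and $N$ repetitions of a measurement constrain the parameters no better than a single one.

In Sec.~\ref{sec:factor} we will replace the constant by a factor $\hat\alpha$ that is computed from the residuals, and prove that it is conservative for all correlations.
The best-fit point stays the same.
Let $k$ be the number of parameters and $\alpha_V$ the factor that would give exact coverage if the true covariance $V$ were known.
Then
\begin{align}
 \E[\hat\alpha] \le \max(1,\alpha_V)+O(N/\sqrt k)\quad\text{for every } V,
 \qquad
 \E[\hat\alpha] \le 1+O(\sqrt{N/k})\quad\text{for uncorrelated blocks}.
\end{align}
In a fit with many parameters, the worst case $\max_V\alpha_V$ is thus replaced by the actual case.
Sections~\ref{sec:limit} and \ref{sec:repeated} show that no confidence region of any kind can improve the order of either error term.

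These bounds depend only on $N$ and $k$.
In Sec.~\ref{sec:weighted} and following we will solve the problem for each individual model.
We define a number $\rho$, the value of a semidefinite program, and show that on uncorrelated data the best expected squared radius of a conservative region at confidence level $1-p$ lies between $\rho/200$ and $\sqrt2\rho/p$.
An explicit region achieves the upper bound.
For fits to many comparable blocks, the factor $1/p$ is shown to be necessary too.

The closest earlier idea is due to Schmelling~\cite{Schmelling1995}, who reads an unexpectedly small $\chi^2$ of an average as a sign of positive correlations, and tunes a common correlation coefficient to it.
The scale factor of the Particle Data Group~\cite{Navas2024} is also data dependent, but it reacts to a large $\chi^2$ and treats the inputs as independent.
Neither is constructed to guarantee coverage for arbitrary correlations.
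Asking for coverage everywhere and small size in favourable cases is the programme of honest and adaptive confidence sets~\cite{Li1989,Baraud2004,Cai2004,Wang2026}, and our use of a modulus of continuity and its dual follows \cite{Donoho1994,Cai2004}.
The observation that a random variable is unlikely to land very close to a fixed value far from its mean also underlies confidence intervals from a single observation~\cite{Wall2001}.

Finally, in Sec.~\ref{sec:convex} we will extend the optimality result to any compact convex set of possible covariances, and to any working guess for the correlations.

\section{Parameter fits with known covariance blocks}
\label{sec:setting}

We use the setting of \cite{Koch2025}.
The data consist of $n$ bins in $N$ blocks with known positive definite covariances, and their expectation value is linear in $k$ parameters.
After subtracting the constant term and whitening each block, we have
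\begin{align}
 \bm\xi=A\bm\theta+\bm\epsilon,\qquad \bm\epsilon\sim\normal(0,V),\qquad
 V\in\V=\{V\succeq0:\ V_{ii}=I \text{ for all } i\}.
\end{align}
The $n\times k$ matrix $A$ has rank $k$, and $A_i$ denotes its rows in block $i$.
Let $P=A(A^TA)^{-1}A^T$ be the projection onto the model space and $\Pi=I-P$ the residual maker.
Uncorrelated blocks correspond to $V=I$.
Every $V\in\V$ satisfies $V\preceq NI$, because $\bm u^TV\bm u\le(\sum_i|\bm u_i|)^2\le N|\bm u|^2$.

The parameters of interest are $L\bm\theta$, for a fixed matrix $L\ne0$.
Throughout, $0<p\le1/5$.
A confidence region is \emph{conservative} if it contains $L\bm\theta$ with probability at least $1-p$ for all $\bm\theta$ and all $V\in\V$.
We measure its size by the radius of an enclosing ball.
That ball is itself conservative, so it is enough to consider balls with measurable centre $\bm\psi(\bm\xi)$ and radius $r(\bm\xi)$.
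The best possible size when the true covariance is $V$ is
\begin{align}
 \risk(V)=\inf_{\text{conservative regions}}\ \sup_{\bm\theta}\ \E_{\bm\theta,V}[r^2].
\end{align}

The derating method is the case $L=(A^TA)^{1/2}$.
With the least-squares estimate $\hat{\bm\theta}$, its region is $T\le\alpha q_k$, where
\begin{align}
 T=(\bm\theta-\hat{\bm\theta})^TA^TA(\bm\theta-\hat{\bm\theta}),
\end{align}
and $q_k$ is the $(1-p)$ quantile of $\chi^2_k$.
At the true parameters, $T=|P\bm\epsilon|^2$.
We define $\alpha_V$ as the $(1-p)$ quantile of $T$ divided by $q_k$, so $\alpha_{\max}=\max_V\alpha_V$.

We will need three standard facts about a quadratic form $X=\sum_j\lambda_jg_j^2$ in independent standard normal variables, with $0\le\lambda_j\le\lambda$ and mean $\tau>0$.
Its variance is $2\sum_j\lambda_j^2\le2\lambda\tau$.
By \cite[Lemma~1]{Laurent2000}, for $\ell>0$,
\begin{align}
 \Prob\big(X>\tau+2\sqrt{\lambda\tau\ell}+2\lambda\ell\big)\le e^{-\ell}. \label{eq:LM}
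\end{align}
For the lower tail, Markov's inequality gives
\begin{align}
 \Prob(X\le t)\le e^{1/2}\,\E\, e^{-X/(2t)}=e^{1/2}\prod_j(1+\lambda_j/t)^{-1/2}\le\sqrt{et/\tau}. \label{eq:small}
\end{align}
We write $x_+=\max(x,0)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.
The letters $c$ and $C$ denote positive constants that depend only on $p$.

\section{Density of a quadratic form above its mean}
\label{sec:density}

The sum of squared residuals of a fit is a quadratic form with unknown weights.
We need to bound its density without knowing them.
General bounds in terms of the weights can be found in \cite{Bobkov2020,Choudhary2026}.
The following one uses only the distance from the mean.

\begin{lemma}\label{lem:density}
Let $X=\sum_{j=1}^d\lambda_jg_j^2$ with $d\ge1$ and $\lambda_j>0$.
Let $Z$ be an independent exponential variable with mean 1, and let $a\ge0$.
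For $x>\E X$, the density $f$ of $X+aZ$ satisfies
\begin{align}
 f(x)\le\frac{\kappa}{x-\E X},\qquad
 \kappa=\frac1\pi\left(\int_0^1e^{-s^2/2}\,ds+e^{-1/2}\right)<0.466 .
\end{align}
If $a=0$, then $\kappa$ can be replaced by $1/\pi$.
\end{lemma}

\begin{proof}
We integrate along the path of steepest descent, a familiar tool for evaluating such distributions numerically~\cite{Rice1980}.
Put $\delta=x-\E X$ and
\begin{align}
 \Phi(z)=-\tfrac12\sum_j\ln(1-2\lambda_jz)-\ln(1-az)-xz .
\end{align}
Since $f$ is smooth at $x$, Fourier inversion gives $f(x)=\pi^{-1}\Imag\int_0^{i\infty}e^{\Phi(z)}dz$.

Write $z=u+iy=|z|e^{i\vartheta}$ with $y>0$.
For $b>0$, the angle $-\arg(1-bz)$ increases from $0$ to $\pi$ with positive derivative as $u$ runs over the real line.
Put $y_*=\pi(d/2+1)/x$ if $a>0$, and $y_*=\pi d/(2x)$ if $a=0$.
For each $0<y<y_*$ there is then exactly one $u(y)$ with $\Imag\Phi=0$.
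These points form a smooth curve, and $u(y)\to+\infty$ as $y\to y_*$.
On the real axis to the left of the singularities, $\Phi'$ increases from $-x$ to $\infty$, so it has one simple zero $u_0$.
The implicit function theorem, applied to $\Imag\Phi/y$, shows that the curve starts at $u_0$.

By Cauchy's theorem and Jordan's lemma, we can replace the path of integration by the real segment from $0$ to $u_0$, followed by this curve.
The segment does not contribute to the imaginary part, and $\Phi$ is real on the curve. So
\begin{align}
 f(x)=\frac1\pi\int_0^{y_*}e^{\Phi(u(y)+iy)}\,dy . \label{eq:descent}
\end{align}

To bound the integrand, note that
\begin{align}
 -\ln(1-bz)-bz=\int_0^b\frac{tz^2}{1-tz}\,dt=\int_0^b\frac{t\,(z^2-t|z|^2z)}{|1-tz|^2}\,dt .
\end{align}
Hence $\Phi(z)=\sigma z^2-\delta'z-\ln(1-az)$ with real numbers $\sigma\ge0$ and $\delta'\ge\delta$ that depend on $z$.
Let $\varphi=-\arg(1-az)$.
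Then $0\le\varphi<\pi-\vartheta$, and the law of sines gives $|1-az|=\sin\vartheta/\sin(\vartheta+\varphi)$.
On the curve, $\Imag\Phi=0$ means $\delta'y=2\sigma uy+\varphi$.
Eliminating $\delta'$ from the real part, we get
\begin{align}
 \Phi=-\sigma|z|^2+\big[\ln\sin(\vartheta+\varphi)-\ln\sin\vartheta-\varphi\cot\vartheta\big].
\end{align}
The bracket is at most $-\varphi^2/2$, because $(\ln\sin)''\le-1$.
Also $\sigma|z|^2\ge(2\sigma uy)_+\ge(\delta y-\varphi)_+$.
With $s=\delta y$ we thus have $\Phi\le-(s-\varphi)_+-\varphi^2/2$.
Whatever the value of $\varphi$, this is at most $-s^2/2$ for $s\le1$, and at most $1/2-s$ for $s\ge1$.
If $a=0$, then $\varphi=0$ and $\Phi\le-s$.
Inserting these bounds into Eq.~\eqref{eq:descent} proves the lemma.
\end{proof}

Integrating the bound for $a=0$ shows that, for $x>\E X$ and $0<\eta<1$,
\begin{align}
 \Prob\big(|X-x|<\eta\,(x-\E X)\big)\le\frac1\pi\ln\frac{1+\eta}{1-\eta}=\frac2\pi\artanh\eta . \label{eq:anti}
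\end{align}
This also holds for $X=0$, where the event is empty.

\section{Determination of the derating factor from the data}
\label{sec:factor}

Let $P_b$ be the block-diagonal matrix whose $i$th block is the orthogonal projection onto the column space of $A_i$.
Its rank is $m=\sum_i\rank A_i\le Nk$, and its image contains that of $P$.
We use the statistic
\begin{align}
 G=|(P_b-P)\bm\xi|^2=|(P_b-P)\bm\epsilon|^2 .
\end{align}
This is the minimum $\chi^2$ of the combined fit minus the minima of separate fits to each block, known as the parameter Goodness of Fit~\cite{Maltoni2003}.
Since $P_b$ is block diagonal,
\begin{align}
 \E[T]+\E[G]=\Tr(P_bV)=m\quad\text{for all }V\in\V. \label{eq:budget}
\end{align}
So correlations can only increase the variance of the fitted parameters by removing variance from the residuals, where it can be observed.

Set $\ell=\ln(3/p)$ and $\eta=\tanh(\pi p/6)$, and define
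\begin{align}
 \hat\tau&=k+|G-(m-k)|/\eta,\qquad \hat\lambda=\min(\hat\tau,N),\\
 t_1&=\hat\tau+2\sqrt{\hat\lambda\hat\tau\ell}+2\hat\lambda\ell,\qquad
 t_2=m-G+2\sqrt{Nm\ell}+2N\ell,\\
 \hat\alpha&=\max\big(1,\ \min(t_1,t_2)/q_k\big). \label{eq:factor}
\end{align}

\begin{theorem}\label{thm:factor}
For every model $A$ and every block structure, the region $T\le\hat\alpha q_k$ is conservative, and
\begin{align}
 \E_I[\hat\alpha]&\le1+C\sqrt{N/k}, \label{eq:atI}\\
 \E_V[\hat\alpha]&\le\max(1,\alpha_V)+CN/\sqrt k\quad\text{for all }V\in\V. \label{eq:atV}
\end{align}
\end{theorem}

\begin{proof}
Let $\tau=\E[T]$.
The event $\hat\tau<\tau$ requires $\tau>k$.
By Eq.~\eqref{eq:budget} it is then the event $|G-(m-k)|<\eta\,(m-k-\E G)$, which has probability at most $p/3$ by Eq.~\eqref{eq:anti}.
The weights of the quadratic form $T$ are at most $\min(\tau,N)$.
So Eq.~\eqref{eq:LM} shows that the event $\{\hat\tau\ge\tau,\ T>t_1\}$ has probability at most $p/3$.
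The form $T+G=|P_b\bm\epsilon|^2$ has mean $m$ and weights at most $N$, so $\Prob(T>t_2)\le p/3$ as well.
Adding the three probabilities proves the coverage.

For the size, we use that $|q_k-k|\le C\sqrt k$ and $q_k\ge ck$ for all $k$, by the central limit theorem.
If $V=I$, then $G\sim\chi^2_{m-k}$ and $\E\hat\tau\le k+\sqrt{2Nk}/\eta$.
By definition,
\begin{align}
 k\le t_1\le\hat\tau+C\min\big(\hat\tau,\sqrt{N\hat\tau}\big).
\end{align}
The expectation value of the minimum is at most $C\sqrt{Nk}$.
For $N>k$ this follows from its first argument, and for $N\le k$ from its second argument and Jensen's inequality.
Since $\hat\alpha q_k\le t_1+|q_k-k|$, we obtain Eq.~\eqref{eq:atI}.

For general $V$, the standard deviations of $T$ and $G$ are at most $\sqrt{2Nm}\le N\sqrt{2k}$.
A median lies within one standard deviation of the mean, so $\alpha_Vq_k\ge\tau-N\sqrt{2k}$.
By Eq.~\eqref{eq:budget},
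\begin{align}
 t_2\le\tau+|G-\E G|+CN\sqrt k\le\alpha_Vq_k+|G-\E G|+(C+\sqrt2)N\sqrt k .
\end{align}
Taking the maximum with $q_k$ and then the expectation value gives Eq.~\eqref{eq:atV}.
\end{proof}

\section{Limits on the size of any conservative region}
\label{sec:limit}

If two covariances lead to nearly the same distribution of residuals, a region that covers under one of them must also be large under the other.
Let the columns of $B$ be an orthonormal basis of the image of $\Pi$.
For positive definite $V_0$ and $V_1$ we define
\begin{align}
 \Delta(V_0,V_1)=\big\|(B^TV_0B)^{-1/2}B^T(V_1-V_0)B\,(B^TV_0B)^{-1/2}\big\|_F,
\end{align}
with $\Delta=0$ if $n=k$.
We also define the smallest mean squared error of a linear unbiased estimate,
\begin{align}
 v(V)=\inf_{Q:\,QA=L}\Tr(QVQ^T).
\end{align}
For positive definite $V$ it equals $\Tr[L(A^TV^{-1}A)^{-1}L^T]$, by the Gauss--Markov theorem.

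\begin{lemma}\label{lem:lower}
Let $V_0,V_1\in\V$ be positive definite with $\Delta(V_0,V_1)\le1/2$, and let $\bm U\sim\normal(0,L(A^TV_1^{-1}A)^{-1}L^T)$.
Every conservative region satisfies
\begin{align}
 \sup_{\bm\theta}\Prob_{\bm\theta,V_0}(r^2>t)\ge\tfrac34-p-\Prob(|\bm U|^2\le t)\quad\text{for all }t>0. \label{eq:lowerprob}
\end{align}
Moreover, $\risk(V_0)\ge v(V_1)/50$.
\end{lemma}

\begin{proof}
Draw $\bm\theta$ from $\normal(0,s^2I)$, and let $\bar\Prob_j$ be the joint distribution of $\bm\theta$ and $\bm\xi$ under $V_j$.
Then $\bm\xi\sim\normal(0,V_j+s^2AA^T)$.
Let $\delta_i$ be the eigenvalues of $(V_0+s^2AA^T)^{-1}(V_1-V_0)$.
As $s\to\infty$, the inverse tends to $B(B^TV_0B)^{-1}B^T$, so $\sum_i\delta_i^2\to\Delta^2\le1/4$.
For large $s$, all $\delta_i\ge-0.6$, and the Kullback--Leibler divergence between the two distributions of $\bm\xi$ is
\begin{align}
 \tfrac12\sum_i\big[\delta_i-\ln(1+\delta_i)\big]\le\tfrac12\sum_i\delta_i^2 .
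\end{align}
By Pinsker's inequality, their total variation distance is at most $1/4+o(1)$.

Under $\bar\Prob_1$, the posterior of $\bm\theta$ is normal with covariance $(A^TV_1^{-1}A+s^{-2}I)^{-1}$.
Among balls of equal radius, a normal distribution gives the largest probability to the one centred at its mean~\cite{Anderson1955}.
Therefore
\begin{align}
 1-p&\le\bar\Prob_1(r^2>t)+\bar\Prob_1\big(|L\bm\theta-\bm\psi(\bm\xi)|^2\le t\big)\nonumber\\
 &\le\bar\Prob_0(r^2>t)+\tfrac14+\Prob(|\bm U|^2\le t)+o(1),
\end{align}
which gives Eq.~\eqref{eq:lowerprob}.
Integrating this inequality over $t$, with Fatou's lemma and Eq.~\eqref{eq:small}, we find
\begin{align}
 \sup_{\bm\theta}\E_{\bm\theta,V_0}[r^2]\ge\int_0^\infty\Big(0.55-\sqrt{et/v(V_1)}\Big)_+dt=\frac{0.55^3}{3e}\,v(V_1)\ge\frac{v(V_1)}{50}.
\end{align}
\end{proof}

\section{Application to repeated measurements}
\label{sec:repeated}

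Consider $N$ equally precise measurements of the same $k$ quantities, so $A_i=I_k/\sqrt N$ and $L=I_k$.
Here $\alpha_{\max}=N$: it cannot be larger because $V\preceq NI$, and perfectly correlated blocks give $T\sim N\chi^2_k$.

For comparison, take $N=5$ and $p=0.05$, and let $G$ have the value expected for uncorrelated blocks.
Then $t_2$ alone limits $\hat\alpha$ to $2.8$ for $k=100$ and to $1.6$ for $k=1000$, where a constant factor has to be $5$.
The same model shows that the orders in Theorem~\ref{thm:factor} are the best possible.

\begin{theorem}\label{thm:repeated}
In this model, let $N\ge C$ and $k\ge1$.
There is a $V_0\in\V$ with $\alpha_{V_0}=1$ such that every conservative region satisfies
\begin{align}
 \sup_{\bm\theta}\Prob_{\bm\theta,I}\Big(\frac{r^2}{q_k}>1+c\sqrt{N/k}\Big)\ge0.3,
 \qquad
 \sup_{\bm\theta}\Prob_{\bm\theta,V_0}\Big(\frac{r^2}{q_k}>1+cN/\sqrt k\Big)\ge0.3 .
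\end{align}
\end{theorem}

\begin{proof}
We use covariances $R\otimes I_k$, where $R$ is a positive definite $N\times N$ correlation matrix with $R\bm1=\beta\bm1$.
For such a covariance, $\alpha_V=\beta$ and $(A^TV^{-1}A)^{-1}=\beta I_k$.

For the first claim, take $R_0=I$ and $R_1=I+b(\bm1\bm1^T-I)$ with $b=1/(2\sqrt{(N-1)k})$.
Then $\Delta=1/2$ and $\beta_1=1+\frac12\sqrt{(N-1)/k}$.

For the second claim, let $N\ge3$ and $\Xi_{ij}=\cos(2\pi(i-j)/N)$.
This matrix has unit diagonal and $\Xi\bm1=0$, and its only non-zero eigenvalue is $N/2$, with multiplicity two.
Take
\begin{align}
 R_0=b_0\bm1\bm1^T+\tfrac12\Xi+(\tfrac12-b_0)I,\qquad R_1=R_0+b(\bm1\bm1^T-\Xi),
\end{align}
with $b_0=1/(2N-2)$ and $b=1/(6\sqrt k)$.
Both are positive definite, with $\beta_0=1$ and $\beta_1=1+N/(6\sqrt k)$.
In the residual space, $2k$ eigenvalues change, each by a fraction of at most $2b$.
So $\Delta\le2b\sqrt{2k}<1/2$.

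In both cases $\beta_1=1+s/\sqrt k$, with $s=\sqrt{N-1}/2$ or $s=N/6$.
Let $q_k'$ be the lower quartile of $\chi^2_k$, and apply Eq.~\eqref{eq:lowerprob} with $t=\beta_1q'_k$.
Its right-hand side is $1/2-p\ge0.3$.
By the central limit theorem, there is a constant $C_1=C_1(p)$ with $q_k\le q_k'(1+C_1/\sqrt k)$ for all $k$.
As soon as $s\ge2C_1$, we have
\begin{align}
 \frac{t}{q_k}\ge1+\frac{s-C_1}{\sqrt k+C_1}\ge1+\frac{s}{2(1+C_1)\sqrt k}.
\end{align}
\end{proof}

\section{A conservative p-value for weighted fits}
\label{sec:weighted}

For a particular model, or for a subset of the parameters, it can be much better to change the weights of the fit.
Let $D\succeq0$ be block diagonal, and let $\hat{\bm\theta}_D$ minimise
\begin{align}
 \chi^2_D(\bm\theta)=(\bm\xi-A\bm\theta)^TD(\bm\xi-A\bm\theta).
\end{align}
Call the minimum $G_D$, and put $T_D=\chi_D^2(\bm\theta)-G_D$.
With $J_D=A^TDA$, its pseudo-inverse $J_D^+$, and $K_D=DAJ_D^+A^TD$, we have at the true parameters
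\begin{align}
 T_D=(\bm\theta-\hat{\bm\theta}_D)^TJ_D(\bm\theta-\hat{\bm\theta}_D)=\bm\epsilon^TK_D\bm\epsilon,\qquad
 G_D=\bm\epsilon^T(D-K_D)\bm\epsilon .
\end{align}
The matrix $K_D$ is an orthogonal projection of rank at most $k$, multiplied on both sides by $D^{1/2}$.
In particular $0\preceq K_D\preceq D$.
The ratio $|G_D-\Tr D|/T_D$ can be used directly as a p-value.

\begin{theorem}\label{thm:pivot}
For every block-diagonal $D\succeq0$, every $V\in\V$ and every $0<p\le1/5$,
\begin{align}
 \Prob\big(p\,T_D>|G_D-\Tr D|\big)\le p .
\end{align}
\end{theorem}

\begin{proof}
Write $\bm\epsilon=V^{1/2}\bm g$, so that $T_D=\bm g^TM\bm g$ and $G_D=\bm g^TR\bm g$ with $M,R\succeq0$.
Put $m=\Tr D$ and $\tau=\Tr M$.
Then $\Tr R=\Tr(DV)-\tau=m-\tau$.
If $\tau=0$ there is nothing to prove, so assume $\tau>0$.

Let $h$ be a smooth non-decreasing function that is $0$ up to $m$ and $1$ beyond $m+\varepsilon$.
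For $|w|\le p$, put $X_w=G_D+wT_D$ and choose coordinates in which $R+wM=\diag(\mu_j)$.
The terms with off-diagonal elements of $M$ vanish by symmetry, so
\begin{align}
 \frac{d}{dw}\E\,h(X_w)=\sum_jM_{jj}\,\E\big[g_j^2h'(X_w)\big]=\sum_jM_{jj}\,\E\,h'(X_w+2\mu_jZ). \label{eq:derivative}
\end{align}
Here $Z$ is as in Lemma~\ref{lem:density}.
We used that weighting a $\chi^2_1$ variable by its value turns it into a $\chi^2_3$ variable, an identity that also underlies \cite{Szekely2003}.

If no $\mu_i$ is positive, Eq.~\eqref{eq:derivative} vanishes.
Otherwise, condition on all terms of $X_w+2\mu_jZ$ that have negative coefficients.
The remaining terms have the form $X+aZ$ of Lemma~\ref{lem:density}, with
\begin{align}
 \E X=\sum_i(R_{ii}+wM_{ii})_+\le\Tr R+w_+\tau=m-(1-w_+)\tau .
\end{align}
The conditioned terms are negative, so $h'$ is only non-zero where $X+aZ\ge m$.
There the density is at most $\kappa/[(1-w_+)\tau]$.
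Since $\int h'=1$ and $\sum_jM_{jj}=\tau$, the derivative in Eq.~\eqref{eq:derivative} is at most $\kappa/(1-w_+)$.
Integrating from $-p$ to $p$ and letting $\varepsilon\to0$ gives
\begin{align}
 \Prob\big(G_D-pT_D\le m<G_D+pT_D\big)\le\kappa\,[\,p-\ln(1-p)\,].
\end{align}
For $p\le1/5$, the right-hand side is at most $0.466\times2.116\,p<p$.
\end{proof}

\section{Choice of the weight matrix}
\label{sec:optimal}

If $J_D\succeq L^TL$, then $|L\hat{\bm\theta}_D-L\bm\theta|^2\le T_D$.
By Theorem~\ref{thm:pivot}, the ball with
\begin{align}
 \bm\psi=L\hat{\bm\theta}_D,\qquad r^2=|G_D-\Tr D|/p \label{eq:ball}
\end{align}
is then conservative.
We choose $D$ as a minimiser of
\begin{align}
 \rho=\min\big\{\Tr K_D+\|D\|_F:\ D\succeq0\text{ block diagonal},\ A^TDA\succeq L^TL\big\}. \label{eq:rho}
\end{align}
This is a semidefinite program, because $\Tr K_D$ is the smallest $\Tr Y$ for which
\begin{align}
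 \begin{pmatrix}Y&DA\\A^TD&A^TDA\end{pmatrix}\succeq0 .
\end{align}
Large multiples of $I$ are feasible, and the sublevel sets in $(D,Y)$ are compact, so the minimum is attained.

\begin{theorem}\label{thm:optimal}
For every $A$, every $L$ and every block structure,
\begin{align}
 \frac{\rho}{200}\le\risk(I)\le\frac{\sqrt2\,\rho}{p}.
\end{align}
More generally, if $V_0\in\V$ and $\lambda I\preceq V_0\preceq\Lambda I$ with $\lambda>0$, then $\lambda\rho/200\le\risk(V_0)\le\sqrt2\Lambda\rho/p$.
The single region in Eq.~\eqref{eq:ball} achieves the upper bound for all such $V_0$.
\end{theorem}

\begin{proof}
Under $V_0$ we have $\Tr D-\E G_D=\Tr(K_DV_0)\le\Lambda\Tr K_D$.
The standard deviation of $G_D$ is at most $\sqrt2\Lambda\|D-K_D\|_F\le\sqrt2\Lambda\|D\|_F$.
So $\E|G_D-\Tr D|\le\sqrt2\Lambda\rho$, which proves the upper bound.

For the lower bound, consider the largest error that correlations can cause while barely changing the residuals:
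\begin{align}
 \omega=\max\big\{v(V):\ V\in\V,\ \|\Pi(V-I)\Pi\|_F\le1\big\}. \label{eq:omega}
\end{align}
The maximum is attained at some $V_*$, because $v$ is upper semicontinuous.
Put $V_1=V_0+\frac\lambda2(V_*-I)$.
This matrix has the required diagonal blocks, and $V_1\succeq\frac\lambda2(I+V_*)$.
So it is a positive definite element of $\V$ with $v(V_1)\ge\lambda\omega/2$.
Also $\Delta(V_0,V_1)\le1/2$, and Lemma~\ref{lem:lower} gives
\begin{align}
 \risk(V_0)\ge\lambda\omega/100. \label{eq:omegalower}
\end{align}

It remains to show that $\rho\le2\omega$.
For $QA=L$ and symmetric $H=\Pi H\Pi$, consider
\begin{align}
 \Tr(QVQ^T)+\Tr[H(V-I)]+\|H\|_F .
\end{align}
The infimum over $(Q,H)$ is $v(V)$ if $V$ satisfies the norm constraint in Eq.~\eqref{eq:omega}, and $-\infty$ otherwise.
The expression is continuous, convex in $(Q,H)$ and affine in $V$, and $\V$ is compact and convex.
By the minimax theorem~\cite{Sion1958}, we can exchange this infimum with the maximum over $V$.
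So for every $\omega'>\omega$ there are $Q$ and $H$ with
\begin{align}
 \max_{V\in\V}\Tr[(Q^TQ+H)V]<\omega'+\Tr H-\|H\|_F. \label{eq:certificate}
\end{align}

The left-hand side is a semidefinite program with the strictly feasible point $V=I$.
By strong duality, there is a symmetric block-diagonal $D\succ Q^TQ+H$ whose trace is also below the right-hand side.
Thus $Y=D-H$ is positive definite, and
\begin{align}
 \Tr Y+\|H\|_F<\omega' .
\end{align}
It follows that $\|D\|_F\le\|Y\|_F+\|H\|_F<\omega'$.
Since $HA=0$, we have $DA=YA$ and $A^TDA=A^TYA\succ L^TL$.
Furthermore, $YA(A^TYA)^{-1}A^TY\preceq Y$, so
\begin{align}
 \Tr\big[(A^TDA)^{-1}A^TD^2A\big]\le\Tr Y<\omega' .
\end{align}

The matrix $D$ need not be positive semi-definite, so we replace it by $|D|=(D^2)^{1/2}$.
This is block diagonal, has the same square and the same Frobenius norm, and satisfies $A^T|D|A\succeq A^TDA$.
It is therefore feasible in Eq.~\eqref{eq:rho}, with
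\begin{align}
 \Tr K_{|D|}=\Tr\big[(A^T|D|A)^{-1}A^TD^2A\big]<\omega' .
\end{align}
Hence $\rho<2\omega'$ for all $\omega'>\omega$.
\end{proof}

As an example, take repeated measurements with different uncertainties, $A_i=I_k/\sigma_i$ and $L=I_k$.
By convexity and rotational symmetry we can take $D_i=w_i\sigma_i^2I_k$, where $w_i\ge0$ are the weights of the average and $\sum_iw_i=1$.
Then
\begin{align}
 \rho=\min_{\bm w}\Big[k\sum_iw_i^2\sigma_i^2+\Big(k\sum_iw_i^2\sigma_i^4\Big)^{1/2}\Big].
\end{align}
The first term is the usual variance, which favours $w_i\propto\sigma_i^{-2}$ and dominates for many parameters.
The second is the cost of excluding correlations, and it favours $w_i\propto\sigma_i^{-4}$.
For $\sigma_i=1$ we get $\rho=k/N+\sqrt{k/N}$.
This tends to zero as measurements are added, while the optimally derated region keeps the squared radius $q_k$ for all $N$.

\section{Dependence on the confidence level}
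\label{sec:level}

The factor $1/p$ in Eq.~\eqref{eq:ball} grows much faster than the $\ln(1/p)$ familiar from normal distributions.
It cannot be avoided when the information is spread over many blocks.
Let $h=\max_i\|P_{ii}\|$ be the largest leverage of a block, which is of order $1/N$ for comparable blocks.

\begin{theorem}\label{thm:level}
For every $k$ and $p\le1/10$ there is an $h_0>0$ such that all models with $h\sqrt N\le h_0$ satisfy, for all $L$,
\begin{align}
 10^{-5}\,\frac\rho p\le\risk(I)\le\sqrt2\,\frac\rho p .
\end{align}
\end{theorem}

\begin{proof}
Only the lower bound is new.
Let $\Gamma\succeq0$ maximise $\Tr(L\Gamma L^T)$ subject to $\sum_i\|\Gamma_i\|_F^2=1$, where $\Gamma_i=A_i\Gamma A_i^T$.
Call the maximum $\rho_0$.
Since $A_i^TA_i\preceq hA^TA$ and $\rank\Gamma_i\le k$,
\begin{align}
 \delta:=\max_i\Tr\Gamma_i\le h\sum_i\Tr\Gamma_i\le h\sqrt{Nk}\le h_0\sqrt k .
\end{align}
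So we may assume that $\delta$ is as small as needed, depending on $k$ and $p$.
Varying $\Gamma$ in a direction $\bm u\bm u^T$ shows that $|L\bm u|^2\le\rho_0\sum_i\bm u^TA_i^T\Gamma_iA_i\bm u$ for all $\bm u$.
Hence $D=\rho_0\diag(\Gamma_i)$ is feasible in Eq.~\eqref{eq:rho}.
It has $\|D\|_F=\rho_0$ and $\Tr K_D\le k\|D\|\le k\delta\rho_0$, so $\rho\le(1+k\delta)\rho_0$.

We now construct correlations that are occasionally invisible.
Put $t=1/(50p)\ge1/5$.
Let $\bm v_i$ be the sum of orthonormal eigenvectors of $\Gamma_i$, each multiplied by the square root of its eigenvalue and by an independent random sign.
Then $\bm v_i$ is symmetric, $\E[\bm v_i\bm v_i^T]=\Gamma_i$, and $|\bm v_i|^2=\Tr\Gamma_i$.
With independent $\bm u\sim\normal(0,\Gamma)$, $f\sim\normal(0,1)$ and $\bm g_i\sim\normal(0,I)$, set
\begin{align}
 \bm\xi_i=A_i\bm\theta'+\sqrt t\,f\bm v_i+(I-t\Gamma_i-t\bm v_i\bm v_i^T)^{1/2}\bm g_i,\qquad \bm\theta'=\bm\theta+\sqrt t\,\bm u . \label{eq:hidden}
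\end{align}
For fixed signs, these data are normal with mean $A\bm\theta$ and a covariance in $\V$.
So a conservative region also covers $L\bm\theta$ with probability at least $1-p$ when the signs are random.

Condition on $\bm u$ and $f$, with $|f^2-2|\le1/(3t)$.
The blocks are then independent.
We compare block $i$ with $\normal(A_i\bm\theta',I)$, from which it differs only in the image of $\Gamma_i$, of dimension at most $k$.
In that dimension, the density ratio of the equal mixture of $\normal(\pm\bm w,I-M)$ to $\normal(0,I)$ at $\bm z$ is
\begin{align}
 1+\tfrac12\big[\bm z^T(\bm w\bm w^T-M)\bm z-\Tr(\bm w\bm w^T-M)\big]+O(|\bm w|^4+\|M\|^2),
\end{align}
with the remainder measured in $L^2(\normal(0,I))$.
This is Taylor's theorem for a function that is even in $\bm w$.
It holds in $L^2$ because, for small $\bm w$ and $M$, the derivatives are bounded by a polynomial in $\bm z$ times $e^{|\bm z|^2/8}$.

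Here $\bm w=\sqrt tf\bm v_i$ and $M=t\Gamma_i+t\bm v_i\bm v_i^T$, so the average of $\bm w\bm w^T-M$ over the signs is $t(f^2-2)\Gamma_i$.
The $L^2$ distance of the density ratio from 1 is therefore
\begin{align}
 d_i\le\|\Gamma_i\|_F/\sqrt{18}+O\big((\Tr\Gamma_i)^2\big),
\end{align}
with a constant that depends on $k$ and $p$.
As $\sum_i(\Tr\Gamma_i)^4\le k\delta^2$, we get $\sum_id_i^2\le1/18+O(\delta)$.
The total variation distance between the conditional distribution of $\bm\xi$ and $\normal(A\bm\theta',I)$ is at most $\frac12[\exp(\sum_id_i^2)-1]^{1/2}$.
This is below $0.15$ for small $\delta$.

Suppose that a conservative region has $\sup_{\bm\theta}\E_{\bm\theta,I}[r^2]\le t\rho_0/1024$.
Under $\normal(A\bm\theta',I)$ it then contains $L\bm\theta'$ and has diameter at most $\sqrt{t\rho_0}/8$, with probability at least $1-p-1/4\ge0.65$.
Under the conditional distribution, the same happens with probability at least $0.5$.
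In that event the region misses $L\bm\theta$ whenever $|L\bm u|^2>\rho_0/64$.
This condition on $\bm u$ has probability at least $0.79$, by Eq.~\eqref{eq:small}.
The $\chi^2_1$ density is convex and exceeds $0.1037$ at $2$, so the condition on $f$ has probability at least $0.069/t$.
Altogether, the region misses $L\bm\theta$ with probability at least
\begin{align}
 0.5\times0.79\times0.069/t>p,
\end{align}
which is a contradiction.
Hence $\risk(I)\ge\rho_0/(51200\,p)$, and this is at least $10^{-5}\rho/p$ for small $\delta$.
\end{proof}

\section{Other kinds of partial information about the covariance}
\label{sec:convex}

Ref.~\cite{Koch2025} also treats off-diagonal blocks that are known to vanish, and covariances that are sums of contributions with different known blocks.
In both cases the possible covariances form a compact convex set.
The same is true if some correlation coefficients are known to lie in given closed intervals.
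One may also have a better guess for the correlations than zero.

So let $\V$ now be any compact convex set of covariance matrices, and let the guess be any positive definite $S\in\V$.
We whiten the whole data vector such that $S=I$.
Conservative regions and $\risk$ are defined with this $\V$, and so is $\omega$ in Eq.~\eqref{eq:omega}.

\begin{theorem}\label{thm:convex}
There is a universal constant $C_*$ such that, for every $\V$, $S$, $A$ and $L$,
\begin{align}
 \frac{\omega}{100}\le\risk(S)\le\frac{C_*\,\omega}{p^3}.
\end{align}
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:lower} does not use the block structure.
Applying it to $V_0=I$ and $V_1=(I+V_*)/2\in\V$ gives the lower bound.

The derivation of Eq.~\eqref{eq:certificate} used only that $\V$ is compact and convex.
Since $\omega\ge v(I)>0$, we can take $Q$ and $H$ for $\omega'=2\omega$.
Define the observable
\begin{align}
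 F=\omega'+\Tr H-\|H\|_F-\bm\xi^TH\bm\xi .
\end{align}
Because $HA=0$ and $QA=L$, Eq.~\eqref{eq:certificate} says that $\E|Q\bm\xi-L\bm\theta|^2<\E F$ for all $\bm\theta$ and all $V\in\V$.

The Carbery--Wright inequality~\cite{Carbery2001} states that $\Prob(|F|\le\eta(\E F^2)^{1/2})\le C_0\sqrt\eta$ for every non-zero polynomial $F$ of degree at most two in standard normal variables, with a universal $C_0$.
Choose $\eta=(p/2C_0)^2$.
Then $\E F\le|F|/\eta$ with probability at least $1-p/2$.
By Markov's inequality, $|Q\bm\xi-L\bm\theta|^2\le2\E F/p$ with probability at least $1-p/2$.
So the ball around $Q\bm\xi$ with $r^2=8C_0^2|F|/p^3$ is conservative.

For $V=I$, the variable $F$ has mean $\omega'-\|H\|_F>0$ and standard deviation $\sqrt2\|H\|_F$.
Hence $\E|F|\le\sqrt2\,\omega'$, which proves the upper bound.
\end{proof}

\section{Conclusions}

Guaranteed coverage under unknown correlations does not require sizing the confidence region for the worst case.
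The derating factor in Eq.~\eqref{eq:factor} needs only the ordinary fit and the separate fits to each block.
It is conservative for all correlations, and on average it approaches the inflation one would apply if they were known, up to error terms of optimal order.
For each individual model, the weighted fit of Sec.~\ref{sec:optimal} gives a region whose expected squared radius on uncorrelated data is optimal up to a factor that depends only on the confidence level.
For many comparable blocks, it is optimal up to a universal constant.

The gains appear when there are many parameters or many blocks.
We have not determined the best numerical constants, and for a few parameters and a few blocks a constant factor will often give the smaller region.
The radius in Eq.~\eqref{eq:ball} can also be accidentally very small.
Imposing a minimum radius does not harm the coverage.

All results assume that the data are jointly normal and that the linear model is correct.
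The second assumption matters more here than for a constant factor, because the residuals are used to constrain the correlations.
We make no claim about misspecified models, and the Goodness of Fit tests of \cite{Koch2025} remain the tool for checking the model itself.

\end{document}
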